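# The sample complexity of vine copulas without decay of dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vine copulas are usually fitted one tree at a time, and the available high-dimensional theory supports this practice when dependence fades in the higher trees. We determine what happens when it does not. For every regular vine on $d$ variables and smooth families such as the Frank copula, the stepwise maximum likelihood estimator needs a worst-case sample size that is exponential in $d$, even if the margins are known. Joint maximum likelihood needs only $O(d^3)$ observations. This bound also holds for parametric margins and for Gaussian, Clayton and Gumbel vines. If a single margin is nonparametric, however, every estimator needs exponentially many observations. For Gaussian D-vines, we also find the error of the stepwise estimator up to powers of $d$. It contains a second-order term that separates D-vines from C-vines and disproves a rate suggested by earlier numerical work.

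## 1. Introduction

A vine copula builds a $d$-dimensional dependence model from $p=d(d-1)/2$ bivariate copulas arranged in $d-1$ trees [2, 4]. It is normally fitted by the stepwise method of Aas et al. [1], which estimates each tree from data transformed with the estimates of the earlier trees. In fixed dimension, this estimator is consistent and asymptotically normal [8]. Simulations indicate that it loses little against joint maximum likelihood unless the dependence is strong [7].

Gauss and Nagler [6] developed a theory for $d\to\infty$. They give sufficient conditions for consistency and asymptotic normality. They verify the consistency conditions for truncated vines, and for Farlie–Gumbel–Morgenstern (FGM) vines whose parameters decay summably when $d^4\ln d/n\to0$. Their experiments suggest that the pair copulas must approach independence quickly, and that D-vines are harder to estimate than C-vines. Later numerical work on nonparametric fits also reports a loss of accuracy in deep trees [9, 11]. In [11], a D-vine with the same Clayton copula on every edge is fitted to 20,000 observations, and less than a quarter of the dependence in the sixth tree is recovered.

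The need for decay could be an artifact of the proofs, a weakness of the stepwise estimator, or a limit on what the data contain. We show that the answer depends on the margins. The worst-case sample sizes needed to estimate all parameters to a fixed accuracy are as follows, for every vine structure.

| Margins | Stepwise estimator | Best estimator |
|---|---|---|
| known | exponential in $d$ | $O(d^3)$, by joint maximum likelihood |
| nonparametric | exponential in $d$ | exponential in $d$ |

To our knowledge, these are the first lower bounds of this kind for parametric vines, and the first guarantee with a polynomial sample size for non-Gaussian vines without decay.

Several ingredients come from other areas. The recursion behind a conditional distribution in a vine is the posterior matching recursion of feedback communication, whose exponential concentration is known [12]. Singh and Póczos [14] observed that ranks saturate for a nearly comonotone Gaussian pair. The covering argument for the joint likelihood is classical [15]. The product that governs our Gaussian result appears in Cybenko's analysis of the Levinson–Durbin algorithm [3].

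Section 2 fixes notation and Section 3 states the general results. Section 4 treats the Gaussian models simulated in [6], and Section 5 discusses limitations. All proofs are in the appendices.

## 2. Background

### 2.1. Regular Vines and Vine Copulas

Let $\Theta$ be a compact interval, and let $C_\theta$, $\theta\in\Theta$, be exchangeable bivariate copulas with positive continuous densities $c_\theta$ on $(0,1)^2$. Put $h_\theta(u|v)=\int_0^uc_\theta(x,v)\,dx$. An edge of a regular vine (R-vine) is written $e=(a,b;D)$ and lies in tree $t(e)=|D|+1$. The simplified vine copula with parameter $\boldsymbol\theta\in\Theta^p$ has density
$$c(\boldsymbol u)=\prod_e c_{\theta_e}(u_{a|D},u_{b|D}).$$
The *pseudo-observation* $u_{a|D}$ is the conditional distribution function of $U_a$ given $\boldsymbol U_D$, evaluated at $\boldsymbol u$. It is computed from the recursion $u_{a|D\cup\{b\}}=h_{\theta_e}(u_{a|D}\mid u_{b|D})$.

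We use three standard facts [2, 4, 5].

1. Each pair $\{a,b\}$ is the conditioned set of exactly one edge.
2. The variables $\{a,b\}\cup D$ of an edge follow the sub-vine formed by the edges that involve only these variables. The same holds for $\{a\}\cup D$ and for $\{b\}\cup D$.
3. For $e=(a,b;D)$ in tree $t$, the set $D\cup\{b\}$ can be ordered as $j_1,\dots,j_t=b$ so that each $e_s=(a,j_s;\{j_1,\dots,j_{s-1}\})$ is an edge.

We call $e_1,\dots,e_t=e$ the *chain* of $e$. The variables $V_s=U_{j_s|j_1,\dots,j_{s-1}}$ form a Rosenblatt transform, so they are independent and uniform. The conditional distribution function of $U_a$ given $U_{j_1},\dots,U_{j_s}$ is
$$h_{\theta_{e_s}}(\cdot|V_s)\circ\dots\circ h_{\theta_{e_1}}(\cdot|V_1).\tag{1}$$

The concentration of (1) is controlled by the coefficient
$$\beta(C)=\sup_{0<u<1}\int_0^1\sqrt{\frac{h(u|v)\{1-h(u|v)\}}{u(1-u)}}\,dv\le1 .$$
A copula is *stochastically monotone* if $C(\cdot,v)$ is concave for all $v$ or convex for all $v$. Examples are the Gaussian, Clayton, Gumbel, Frank, FGM and Ali–Mikhail–Haq (AMH) copulas. For such copulas, Lemma 1 gives
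$$\beta(C)\le\exp\{-\rho_S(C)^2/288\},\tag{2}$$
where $\rho_S$ is Spearman's rho.

### 2.2. Estimators

We observe an iid sample $\boldsymbol X_1,\dots,\boldsymbol X_n$ with continuous margins and a vine copula with known structure and parameter $\boldsymbol\theta^*$. The stepwise estimator selects, tree by tree,
$$\hat\theta_e\in\arg\max_{\theta\in\Theta}\hat M_e(\theta),\qquad \hat M_e(\theta)=\frac1n\sum_{i=1}^n\ln c_\theta(\hat U_{i,a|D},\hat U_{i,b|D}),$$
where the pseudo-observations use the earlier estimates. As in [6], we write $\hat{\boldsymbol\theta}_U$ if the recursion starts from the true uniform variables, and $\hat{\boldsymbol\theta}_X$ if it starts from the ranks divided by $n+1$. In both cases, $\hat\theta_e$ depends only on the variables of $e$.

Total variation distance is denoted by $\mathrm{TV}$. The letter $K$ stands for constants that may change from line to line. They never depend on $n$, $d$ or the vine structure.

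## 3. Theoretical Results on Estimation without Decay of Dependence

### 3.1. Known Margins

Our assumptions concern only the bivariate family.

**(B1)** The function $c_\theta(u,v)$ is positive and real analytic on a neighborhood of $\Theta\times[0,1]^2$. The point $0$ is interior to $\Theta$, $c_0\equiv1$, and every $C_\theta$ is stochastically monotone.

**(B2)** For all $\theta,\theta'\in\Theta$, $|\theta-\theta'|\le K\|C_\theta-C_{\theta'}\|_\infty$.

The Frank, FGM and AMH families satisfy both assumptions (Lemma 5). We begin with an upper bound in which each tree multiplies the error by a constant. It is close in spirit to the FGM bounds in the supplement of [6].

**Proposition 1 (Consistency up to logarithmic depth).** *Assume (B1) and (B2). For every R-vine and every $\boldsymbol\theta^*\in\Theta^p$, with probability at least $1-K/n$, both $\hat{\boldsymbol\theta}_U$ and $\hat{\boldsymbol\theta}_X$ satisfy*
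$$|\hat\theta_e-\theta_e^*|\le K^{t(e)}\sqrt{\ln(nd)/n}\qquad\text{for all edges }e.$$

The bound becomes useless after a multiple of $\ln n$ trees. The next theorem shows that the estimator does fail at this depth.

**Theorem 1 (Inconsistency with known margins).** *Assume (B1) and (B2), and fix $\theta_0\in\Theta$ and $0<\kappa<|\theta_0|$. There is a constant $K$ with the following property. Let $t=\lceil K\ln n\rceil$. For each $n$, take any R-vine of dimension $d>t$ and any edge in tree $t$, with chain $e_1,\dots,e_t$. Let the true parameter be $\theta_0$ on $e_2,\dots,e_t$ and $0$ on all other edges. Then*
$$\mathbb P\Big(\min_{2\le s\le t}|\hat\theta_{U,e_s}|<\kappa\Big)\to1 .$$

Thus a fixed dependent pair copula is estimated as almost independent. The model is correctly specified, its scores are bounded, and it may have as few as $O((\ln n)^2)$ parameters.

The proof does not follow the errors through the trees. It shows that the information is lost in the first step. The last pair copula affects $U_a$ only on a scale that is exponentially small in $t$. The estimation errors of the early trees perturb the pseudo-observation of $U_a$ on the scale $n^{-1/2}$, in a way that depends on $U_{j_1}$. The later edges of the chain do not receive $U_{j_1}$ as an input. For them the perturbation is noise, and no choice of their parameters removes it.

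### 3.2. Parametric Estimation of Margins

Suppose that the $j$-th margin is $F_{\eta_j}$, where $\eta_j$ lies in a fixed compact subset of a Euclidean space. Known margins correspond to a one-point set. Let $(\hat{\boldsymbol\eta},\hat{\boldsymbol\theta}^{\rm ML})$ maximize the joint likelihood.

**(B3)** There is a continuous, strictly increasing distribution function $G$ on $\mathbb R$ with finite mean such that
$$H(x,y,\theta)=G^{-1}\{h_\theta(G(x)|G(y))\}\quad\text{and}\quad L(x,y,\theta)=\ln c_\theta(G(x),G(y))$$
are continuously differentiable. The derivatives $\partial_xH$ and $\partial_yH$ are bounded, and $\partial_\theta H$ and $\nabla L$ are bounded by a polynomial in $|x|+|y|$.

**(B4)** The densities $f_\eta$ are positive on a common open interval and vanish outside it. There is a function $m$ with $\sup_\eta\int m\,dF_\eta<\infty$ such that $|G^{-1}(F_\eta(x))|\le m(x)$, and both $G^{-1}(F_\eta(x))$ and $\ln f_\eta(x)$ are Lipschitz in $\eta$ with constant $m(x)$.

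Assumption (B3) is weaker than (B1). It allows unbounded densities and tail dependence, and it holds together with (B2) for the Gaussian, Clayton and Gumbel families (Lemma 5). Assumption (B4) is automatic for known uniform margins.

**Theorem 2 (Consistency of joint maximum likelihood).** *Assume (B2)–(B4). For every R-vine and all true parameters, with probability at least $1-K/n$,*
$$\|\hat{\boldsymbol\theta}^{\rm ML}-\boldsymbol\theta^*\|_\infty\le K\sqrt{\frac{d^2(d+\ln n)}{n}} .$$
*The same bound holds for the total variation distance between the fitted and the true distribution.*

The condition $d^3/n\to0$ therefore suffices, however the parameters are placed in $\Theta$. The exponential sensitivity of the recursion enters only through the logarithm of a covering number. The passage from the joint distribution back to a pair copula costs a factor of at most six at any depth (Lemma 4).

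### 3.3. Nonparametric Estimation of Margins

No analogue of Theorem 2 exists for nonparametric margins. The following result needs none of (B1)–(B4), and it holds at every parameter value.

**Theorem 3 (Lower bound with nonparametric margins).** *Let $e=(a,b;D)$ be the edge in the last tree of any R-vine. Let $\boldsymbol\theta^*$ and $\boldsymbol\theta'$ differ only at $e$, and put $B=\prod_{s=1}^{d-2}\beta(C_{\theta^*_{e_s}})$, where $e_1,\dots,e_{d-1}$ is the chain of $e$.*

*(i) The distributions of the $n\times d$ matrix of ranks under $\boldsymbol\theta^*$ and $\boldsymbol\theta'$ are within total variation distance $4n^2B$.*

*(ii) Let all margins except $F_a$ be uniform, and let $F_a$ range over the distributions on $[0,1]$ with density between $1/2$ and $2$. Every estimator $\tilde\theta_e$ based on the full data satisfies*
$$\max_{\boldsymbol\theta\in\{\boldsymbol\theta^*,\boldsymbol\theta'\}}\ \sup_{F_a}\ \mathbb P_{\boldsymbol\theta,F_a}\Big(|\tilde\theta_e-\theta_e|\ge\tfrac12|\theta^*_e-\theta'_e|\Big)\ge\frac12-4(n^4B)^{1/3}.$$

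By (2), two values of the last parameter of a stochastically monotone vine can be told apart consistently only if
$$\sum_{s\le d-2}\rho_S(C_{\theta^*_{e_s}})^2=O(\ln n).$$
In the semiparametric model, decay of dependence is thus necessary for every method once $d/\ln n\to\infty$. Applied to a sub-vine, part (i) also covers any single edge of a rank-based stepwise procedure.

We now collect the results. Fix $0<\varepsilon<\max_{\theta\in\Theta}|\theta|/2$. The *sample complexity* of an estimator is the least $N$ such that its error in $\|\cdot\|_\infty$ is at most $\varepsilon$ with probability at least $3/4$, for all $n\ge N$, all $\boldsymbol\theta^*\in\Theta^p$ and all admissible margins.

**Corollary 1 (Sample complexity).** *Assume (B1) and (B2). For all large $d$ and every R-vine on $d$ variables, the following hold.*

*(i) With known margins, the stepwise estimator has sample complexity between $e^{d/K}$ and $e^{Kd}$, and joint maximum likelihood has sample complexity at most $Kd^3$.*

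*(ii) With arbitrary continuous margins, every estimator has sample complexity at least $e^{d/K}$, and that of $\hat{\boldsymbol\theta}_X$ is at most $e^{Kd}$.*

## 4. The Gaussian Simulation Models

Theorem 1 uses a specially chosen parameter. A similar instability occurs in the Gaussian models simulated in [6], where all edges of tree $t$ have the same partial correlation $\theta_t$. In this section the margins are known, and $\hat\theta_e$ is any root in $(-1,1)$ of its stepwise score equation. Define
$$\Delta_t=\max_{t(e)\le t}|\hat\theta_e-\theta^*_e|,\qquad \Lambda^{\rm D}_t=\prod_{s=1}^t\frac{1+\theta_s}{1-\theta_s},\qquad\Lambda^{\rm C}_t=\prod_{s=1}^t\frac1{1-\theta_s^2}.$$

**Theorem 4 (Rate of the stepwise estimator in Gaussian vines).** *Fix $2^{-1/2}>\theta_1\ge\theta_2\ge\dots\ge0$ with $\theta_1>0$. Let $d=d_n\to\infty$ with $d\le n$, and let $1\le t=t_n<d$. There is an absolute constant $c$ such that the following hold with probability tending to one.*

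*(i) In a D-vine, $\Delta_t\le d^c(n^{-1/2}+\Lambda_t^{\rm D}/n)$. In a C-vine, $\Delta_t\le d^c(n^{-1/2}+\Lambda_t^{\rm C}/n)$.*

*(ii) In a D-vine with $d\ge2t+1$, $\Delta_t\ge d^{-c}\min\{1,\,n^{-1/2}+\Lambda_t^{\rm D}/n\}$.*

The unstable term has order $1/n$, so asymptotic variances in fixed dimension do not reveal it. Its logarithm is governed by $\sum\theta_s$ in a D-vine, whereas only $\sum\theta_s^2$ enters the bound for a C-vine.

For $\theta_t=0.5^t$ and $\theta_t=1/(t+1)$, both products grow at most polynomially. For $\theta_t=0.5/\sqrt{t+1}$, the product $\Lambda_t^{\rm C}$ has order $t^{1/4}$, while $\Lambda^{\rm D}_t$ has order $e^{2\sqrt t}$. This D-vine is the one Gaussian model that behaves badly in the simulations of [6]. The numerical validation there suggested the rate $\sqrt{d^2\ln d/n}$. In fact no rate of this type holds.

**Corollary 2.** *In the Gaussian D-vine with $\theta_t=0.5/\sqrt{t+1}$ and $(\ln n)^2\le d\le n$, we have $\|\hat{\boldsymbol\theta}_U-\boldsymbol\theta^*\|_\infty\ge(\ln n)^{-2c}$ with probability tending to one. In particular, for $d=\lceil(\ln n)^2\rceil$, the error is not $O_p(d^kn^{-\gamma})$ for any $k,\gamma>0$.*

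## 5. Discussion

Decay of dependence plays two different roles. With known or parametric margins, the data determine all trees at a polynomial sample size, and the stepwise method can lose an exponential factor. With nonparametric margins, the loss cannot be avoided. The results support structure selection that places strong dependence in the first trees [5]. They also show that an estimate near independence in a deep tree need not be evidence of conditional independence, which matters when a truncation level is chosen.

Some questions remain open. Theorem 1 is a worst-case statement and does not cover tail-dependent families. Theorem 4 is sharp only up to powers of $d$, and we do not claim that the exponent three in Theorem 2 is optimal. Finally, Theorem 2 concerns the global maximizer of the likelihood. We do not know whether a polynomial sample size can be attained in polynomial time for non-Gaussian vines without decay.

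## Appendix A. Proofs of the Main Results

We write $\mathbb P_n$ for the sample mean and $\ell_\theta=\ln c_\theta$. We use Le Cam's inequality $\int\sqrt{ff'}\le(1-\mathrm{TV}(f,f')^2)^{1/2}$ for densities $f,f'$.

### A.1. Proof of Proposition 1

Put $r=\sqrt{\ln(nd)/n}$ and $M_e(\theta)=\mathbb E\,\ell_\theta(U_{a|D},U_{b|D})$, with the true pseudo-observations. Pinsker's inequality and (B2) give $M_e(\theta^*_e)-M_e(\theta)\ge(\theta-\theta_e^*)^2/K$. Since $\hat M_e(\hat\theta_e)\ge\hat M_e(\theta^*_e)$, the mean value theorem yields
$$|\hat\theta_e-\theta_e^*|\le K\sup_\theta|\hat M_e'(\theta)-M_e'(\theta)|.$$

Apply Hoeffding's inequality to $\partial_\theta\ell_\theta(U_{a|D},U_{b|D})$, for all edges and all $\theta$ in a grid of mesh $1/n$. With probability at least $1-K/n$, we obtain
$$|\hat\theta_e-\theta_e^*|\le K(r+\delta_e)\qquad\text{for all }e,\tag{3}$$
where $\delta_e$ is the largest error in the pseudo-observations entering $e$.

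Let $\delta_t$ be the maximum of $\delta_e$ over tree $t$. Since $h_\theta(u|v)$ is Lipschitz, (3) gives $\delta_{t+1}\le K(\delta_t+r)$. For known margins, $\delta_1=0$. For ranks, the Dvoretzky–Kiefer–Wolfowitz inequality gives $\delta_1\le Kr$ with probability at least $1-K/n$. The claim follows by induction. ∎

### A.2. Proof of Theorem 1

By Lemma 1 and the continuity of $\rho_S(C_\theta)$, we have $\bar\beta=\sup_{|\theta|\ge\kappa}\beta(C_\theta)<1$. Choose the constant in $t$ so that $\bar\beta^{\,t-2}\le1/n$ for large $n$.

We may restrict attention to the sub-vine of $e_t$. Relabel $a=0$ and $j_s=s$, and index the parameters by their conditioned pairs. The pair $\{0,1\}$ and all pairs within $\{1,\dots,t\}$ are called *null*, since their true parameter is zero. Under the true distribution $P$, the variables $U_1,\dots,U_t$ and $W=U_{0|1,\dots,t}$ are independent and uniform. With $g(\cdot|v)$ the inverse of $h_{\theta_0}(\cdot|v)$,
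$$U_0=\Psi(U_2,\dots,U_t,W),\qquad\Psi(z_2,\dots,z_t,w)=g(\cdot|z_2)\circ\dots\circ g(\cdot|z_t)(w).$$

Put
$$\dot c=\partial_\theta c_\theta|_{\theta=0},\qquad \dot h(u|v)=\int_0^u\dot c(x,v)\,dx,\qquad \mathcal I=\iint\dot c^{\,2}.$$
Then $\mathcal I>0$ by (B2), and $\int\dot c(u,v)\,dv=\int\dot h(u|v)\,dv=0$ because copulas have uniform margins. Set $r_n=n^{-1/2}\ln n$ and $\delta=n^{-3/4}$. The symbol $\tilde O(x)$ denotes a quantity that is uniformly bounded by $K(\ln n)^Kx$.

*Step 1: the null estimates.* Let $\mathcal N$ be the set of parameter vectors $\boldsymbol\vartheta$ whose null coordinates are at most $r_n$ in absolute value. We have $h_\theta(u|v)=u+\theta\dot h(u|v)+O(\theta^2)$. For $\boldsymbol\vartheta\in\mathcal N$, each step along a chain in the sub-vine on $\{1,\dots,t\}$ therefore moves a pseudo-observation by $O(r_n)$. So $u_{j|D}=u_j+O(tr_n)$ throughout this sub-vine. Inserting this into the expansion of $h_\theta$ gives
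$$u_{j|D}=u_j+\sum_{l\in D}\vartheta_{jl}\,\dot h(u_j|u_l)+\tilde O(1/n).\tag{4}$$

We claim that, on an event $\mathcal E$ with probability tending to one,
$$\hat{\boldsymbol\theta}\in\mathcal N\quad\text{and}\quad\hat\theta_{jk}=\mathcal I^{-1}\mathbb P_n\dot c(U_j,U_k)+\tilde O(1/n)\quad\text{for all null pairs}.\tag{5}$$
For a null pair, the functions $\dot c(U_j,U_k)$ and $\partial_\theta^2\ell_0(U_j,U_k)+\mathcal I$ are bounded and centered. So is $\partial_1\dot c(U_j,U_k)\dot h(U_j|U_l)$ for distinct $j,k,l\ge1$. Let $\mathcal E$ be the event that (3) holds and that all these $O(t^3)$ functions have sample means of order $\sqrt{\ln n/n}$. Hoeffding's inequality gives $\mathbb P(\mathcal E)\to1$.

Suppose that the null estimates in the trees below the pair $\{j,k\}$ are bounded by $r_n$. Then (3) and (4) give $\hat\theta_{jk}=\tilde O(n^{-1/2})$, so $\hat\theta_{jk}$ solves the score equation. They also give
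$$\hat M_{jk}'(0)=\mathbb P_n\dot c(U_j,U_k)+\tilde O(1/n),\qquad\hat M_{jk}''(0)=-\mathcal I+\tilde O(n^{-1/2}).$$
A Taylor expansion yields the formula in (5), and hence $|\hat\theta_{jk}|\le r_n$ for large $n$. The induction hypothesis is the same in every tree, so the constants do not grow. This proves (5).

*Step 2: a change of measure.* Fix a deterministic $\boldsymbol\vartheta\in\mathcal N$. For a single observation, let $Z_s$ be the pseudo-observation $u_{s|1,\dots,s-1}$ computed with $\boldsymbol\vartheta$. Define
$$Y=h_{\vartheta_{01}}(U_0|Z_1),\qquad F=h_{\vartheta_{0,t-1}}(\cdot|Z_{t-1})\circ\dots\circ h_{\vartheta_{02}}(\cdot|Z_2).$$
The pseudo-observations entering the last edge are $F(Y)$ and $Z_t$.

Let $Q$ be the distribution under which $(U_1,\dots,U_t)$ follows its sub-vine with parameter $\boldsymbol\vartheta$, $W$ is an independent uniform variable, and $U_0=\Psi(U_2,\dots,U_t,W)$. Its density with respect to $P$ is $1+O(t^2r_n)$. Hence $\mathrm{TV}(P,Q)\to0$ uniformly on $\mathcal N$.

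Under $Q$, the variables $Z_1,\dots,Z_t,W$ are independent and uniform, and $Y$ is a function of them. Let $\tilde Y$ be the value of this function when $Z_1$ is replaced by an independent uniform variable $\tilde Z_1$. Put
$$\Pi(\boldsymbol\vartheta)=Q(|Y-\tilde Y|\le4\delta).$$

*Step 3: the estimation errors act as noise.* We show that $\Pi(\hat{\boldsymbol\theta})\to0$ in probability. By (4),
$$U_j=Z_j-\sum_{1\le l<j}\vartheta_{jl}\dot h(Z_j|Z_l)+\tilde O(1/n),\qquad j\ge1 .$$
Let $\mathcal A$ be the event of Lemma 2. It depends only on $(Z_2,\dots,Z_t,W)$ and has probability at least $1-1/t$. On $\mathcal A$ we may linearize $\Psi$. The terms with $l\ge2$ cancel in $Y-\tilde Y$, which leaves
$$Y-\tilde Y=\vartheta_{01}A_0-\sum_{j=2}^t\vartheta_{1j}A_j+\tilde O(1/n),\tag{6}$$
where
$$A_0=\dot h(\Psi|Z_1)-\dot h(\Psi|\tilde Z_1),\qquad A_j=\partial_{z_j}\Psi\cdot\{\dot h(Z_j|Z_1)-\dot h(Z_j|\tilde Z_1)\}.$$
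Here $\Psi$ and its derivatives are evaluated at $(Z_2,\dots,Z_t,W)$. The coefficients do not depend on $\boldsymbol\vartheta$ and are $\tilde O(1)$ on $\mathcal A$.

The variables $\Psi,Z_1,\tilde Z_1$ are independent and uniform, so the distribution of $A_0$ does not depend on $n$. The function $\dot h(u|v)-\dot h(u|v')$ is analytic. It is not identically zero, since otherwise $\int\dot h(u|v)\,dv=0$ would force $\dot c\equiv0$. Thus $A_0\ne0$ almost surely, and $|A_0|\ge1/t$ with probability tending to one.

Now take $(Z_1,\dots,Z_t,\tilde Z_1,W)$ independent of the sample, and condition on a value for which $\mathcal A$ holds and $|A_0|\ge1/t$. On $\mathcal E$, the right side of (6) at $\boldsymbol\vartheta=\hat{\boldsymbol\theta}$ equals $\mathcal I^{-1}\mathbb P_n\zeta+\tilde O(1/n)$, where
$$\zeta=A_0\dot c(U_0,U_1)-\sum_{j\ge2}A_j\dot c(U_j,U_1).$$
We have $|\zeta|=\tilde O(1)$, and $\operatorname{Var}\zeta\ge1/(Kt^2)$ by Lemma 3. The Berry–Esseen theorem gives
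$$\mathbb P(|\mathbb P_n\zeta|\le5\mathcal I\delta)=\tilde O(n^{-1/4}).$$
By Fubini's theorem, $\mathbb E[\Pi(\hat{\boldsymbol\theta})1_{\mathcal E}]\to0$.

*Step 4: the last pair is nearly independent.* Fix $\boldsymbol\vartheta\in\mathcal N$ with $|\vartheta_{0s}|\ge\kappa$ for $2\le s\le t$. All error terms in this step are uniform in such $\boldsymbol\vartheta$. Let $m$ be the median of $F$. Lemma 1(i) gives
$$\mathbb E_Q[F(m-\delta)+1-F(m+\delta)]\le\delta^{-1}\,\mathbb E_Q\int\min(F,1-F)\le n^{-1/4}.\tag{7}$$
Given $(Z_2,\dots,Z_t,W)$, the median $m$ is fixed and $Y,\tilde Y$ are iid. By Jensen's inequality,
$$Q(|Y-m|\le2\delta)\le\Pi(\boldsymbol\vartheta)^{1/2}.\tag{8}$$

Let $\mu$ be the conditional median of $U_0$ given $U_2,\dots,U_{t-1}$ under $P$, and put $Y^\circ=h_{\vartheta_{01}}(\mu|Z_1)$. Lemma 1(i) gives $\mathbb E_P|Y-Y^\circ|\le K/n$. Therefore $Q(|Y-Y^\circ|>\delta)=o(1)$. Together with (7) and (8), this shows that $J=1\{Y^\circ>m\}$ satisfies
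$$\mathbb E_Q|F(Y)-J|\le\Pi(\boldsymbol\vartheta)^{1/2}+o(1).$$
The indicator $J$ is a function of $Z_1,\dots,Z_{t-1}$, so it is independent of $Z_t$ under $Q$.

By Lemma 1(iii), Jensen's inequality and compactness, there is a $\gamma>0$ such that $\int\ell_\theta(u,v)\,dv\le-\gamma$ for $u\in\{0,1\}$ and $|\theta|\ge\kappa$. Since $\ell_\theta$ is bounded and Lipschitz, we conclude that
$$\mathbb E_P\,\ell_{\vartheta_{0t}}(F(Y),Z_t)\le-\gamma+K\Pi(\boldsymbol\vartheta)^{1/2}+o(1).\tag{9}$$

*Step 5: conclusion.* On the whole parameter space, $\ell_{\vartheta_{0t}}(F(Y),Z_t)$ is bounded and Lipschitz in $\boldsymbol\vartheta$ with constant $K^t$. A net of mesh $K^{-t}/n$ has $\exp(O(t^3))$ points. By Hoeffding's inequality, the difference between the sample mean and the expectation tends to zero in probability, uniformly in $\boldsymbol\vartheta$.

Suppose that $|\hat\theta_{0s}|\ge\kappa$ for all $2\le s\le t$. Then (5), Step 3 and (9) give $\hat M_{0t}(\hat\theta_{0t})\le-\gamma+o_p(1)$. But $\hat M_{0t}(\hat\theta_{0t})\ge\hat M_{0t}(0)=0$. The supposed event therefore has probability tending to zero. ∎

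### A.3. Proof of Theorem 2

Write $\psi=(\boldsymbol\eta,\boldsymbol\theta)$, and let $f_\psi$ be the joint density. The set $\mathcal X_n=\{\boldsymbol x:\max_jm(x_j)\le n^2d\}$ has probability at least $1-K/n^2$ under every $\psi$. With probability at least $1-K/n$, it contains the whole sample.

Fix $\boldsymbol x\in\mathcal X_n$. Assumption (B3) gives $|H(x,y,\theta)|\le K(1+|x|+|y|)$. Hence every $G^{-1}(u_{a|D})$ is bounded by $K^dn^2$, for every $\psi$. Let $l_t$ be the largest Lipschitz constant of these quantities in tree $t$, as functions of $\psi$ in the maximum norm. Then
$$l_1\le Kn^2d,\qquad l_{t+1}\le Kl_t+K(K^dn^2)^K.$$
It follows that $\psi\mapsto\ln f_\psi(\boldsymbol x)$ is Lipschitz with constant $l=e^{K(d+\ln n)}$.

Take a net of mesh $1/(nl)$ in the parameter space. Its size $N$ satisfies $\ln N\le Kd^2(d+\ln n)$. Let $\bar\psi$ be a net point closest to the maximizer $\hat\psi$. Their log densities differ by at most $1/n$ on $\mathcal X_n$. Hence $\mathrm{TV}(f_{\bar\psi},f_{\hat\psi})\le K/n$, and
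$$\sum_i\ln(f_{\bar\psi}/f_{\psi^*})(\boldsymbol X_i)\ge-1$$
when the sample lies in $\mathcal X_n$.

For a fixed $\psi$, Markov's and Le Cam's inequalities give
$$\mathbb P\Big(\sum_i\ln\frac{f_\psi}{f_{\psi^*}}(\boldsymbol X_i)\ge-1\Big)\le e^{1/2}\Big(\int\sqrt{f_\psi f_{\psi^*}}\Big)^n\le2e^{-n\mathrm{TV}(f_\psi,f_{\psi^*})^2/2}.$$
A union bound yields $\mathrm{TV}(f_{\bar\psi},f_{\psi^*})^2\le2\ln(nN)/n$ with probability at least $1-K/n$. This proves the total variation bound. Lemma 4 and (B2) give the bound on the parameters. ∎

### A.4. Proof of Theorem 3 and Corollary 1

The two vines give the same distribution to $(U_b,\boldsymbol U_D)$, and the same distribution to $(U_a,\boldsymbol U_D)$. Couple them so that all coordinates except the $a$-th agree, and call these two coordinates $U$ and $U'$. By (1) and Lemma 1(i), each is within expected distance $B/2$ of their common conditional median given $\boldsymbol U_D$. For $n$ independent copies of the coupling, $\delta_i=|U_i-U_i'|$ thus satisfies $\mathbb E\delta_i\le B$.

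(i) If the ranks differ, then $|U_i-U_k|\le2\delta_i$ for some $i\ne k$. The variable $U_k$ is uniform and independent of $(U_i,\delta_i)$. Each of these events therefore has probability at most $4B$.

(ii) Divide $[0,1]$ into $N$ equal cells, and let $w(u)$ be the distance from $u$ to the nearest cell boundary. Let $\xi_1,\dots,\xi_N$ be independent and uniform on $[-1,1]$. Define
$$T_\xi(u)=u+\xi_kw(u)/2\qquad\text{on the $k$-th cell}.$$
This is an increasing bijection of $[0,1]$ with slopes in $[1/2,3/2]$. Applying it to the $a$-th coordinate preserves the copula and produces an admissible margin. We compare the two distributions of the data after averaging over $\xi$.

Condition on the coupled samples. Except with probability $n^2/(2N)$, the $U_i$ lie in distinct cells. Suppose that each $U_i'$ lies in the cell of $U_i$. Then the $T_\xi(U_i)$ are independent and uniform on the intervals $U_i\pm w(U_i)/2$, and likewise for the $U_i'$. Corresponding endpoints differ by at most $3\delta_i/2$. The conditional total variation distance is therefore at most
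$$\sum_i\min\{1,3\delta_i/w(U_i)\}.$$
This bound also holds if some $U'_i$ lies in another cell, because then $\delta_i\ge w(U_i)$.

For any $r>0$, each summand has expectation at most $2Nr+3B/r$. Take $r=\sqrt{B/N}$ and $N=\lceil(n^2/B)^{1/3}\rceil$. The two mixtures are then within total variation distance
$$\frac{n^2}{2N}+5n\sqrt{NB}\le8(n^4B)^{1/3}.$$
Le Cam's two-point argument completes the proof. ∎

For Corollary 1, the upper bounds follow from Proposition 1, Theorem 2 and Lemma 5. For the lower bounds, choose $\theta_0$ with $|\theta_0|>2\varepsilon$. In (i), apply Theorem 1 with $\kappa=|\theta_0|/2$ and $n=\lfloor e^{(d-2)/K}\rfloor$. In (ii), apply Theorem 3(ii) with all entries of $\boldsymbol\theta^*$ equal to $\theta_0$ and with $\theta_e'=0$. ∎

### A.5. Proof of Theorem 4 and Corollary 2

We work on the normal scale. Data columns are vectors in $\mathbb R^n$, with inner product $\langle x,y\rangle=n^{-1}\sum_ix_iy_i$, and $X_j$ is the column of variable $j$. Put $q_s=(1-\theta_s^2)^{1/2}$ and $\epsilon=d^2/\sqrt n$. Let $\Gamma_s$ be the square root of $\Lambda_s^{\rm D}$ or $\Lambda_s^{\rm C}$, according to the vine. Until Step 6 we assume that
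$$\epsilon\Gamma_t\le d^{-9}.\tag{10}$$

Let $R$ be the correlation matrix and $S$ the matrix of sample second moments. The expected squared Frobenius norm of $R^{-1/2}SR^{-1/2}-I$ is $d(d+1)/n$. We may therefore work on the event that its spectral norm is at most $\epsilon$.

*Step 1: two exact identities.* For a column $x$, put $v_x=\|x\|^2-1$. Consider an edge in tree $s$ with input columns $x,y$ and estimate $\rho$. Its outputs are $x'=(x-\rho y)/\sqrt{1-\rho^2}$ and the analogous $y'$. The score equation is
$$\rho(1-\rho^2)-\rho(\|x\|^2+\|y\|^2)+(1+\rho^2)\langle x,y\rangle=0.$$
Solving it for $\langle x,y\rangle$ and expanding $\|x'\|^2$ gives
$$\langle x,y\rangle=\rho+\frac{\rho(v_x+v_y)}{1+\rho^2},\qquad v_{x'}=\frac{v_x-\rho^2v_y}{1+\rho^2}.\tag{11}$$
In particular, $|v_x|\le\epsilon$ for every column in every tree.

*Step 2: the error recursion.* If $x$ is the column of variable $a$ given $D$, let $\xi_x$ be the normalized least squares residual of $X_a$ on the columns in $D$. Then
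$$x=\lambda_x\xi_x+\omega_x,\qquad1+v_x=\lambda_x^2+\|\omega_x\|^2,$$
where $\lambda_x>0$ and $\omega_x$ lies in the span of those columns.

On our event, the standardized population residual has norm $1+O(\epsilon)$, and its projection on that span has norm $O(\epsilon)$. It is therefore within $O(\epsilon)$ of $\xi_x$. Hence $r=\langle\xi_x,\xi_y\rangle=\theta_s+O(\epsilon)$. Since $\xi_x=r\xi_y+\sqrt{1-r^2}\,\xi_{x'}$, we have
$$\lambda_{x'}^2=\lambda_x^2\frac{1-r^2}{1-\rho^2},\qquad\omega_{x'}=\frac{\omega_x-\rho\omega_y+(\lambda_xr-\rho\lambda_y)\xi_y}{\sqrt{1-\rho^2}}.\tag{12}$$

Let $\Omega_s$ be the largest $\|\omega\|$ among the outputs of tree $s$, with $\Omega_0=0$. In a C-vine we count only the outputs of the non-root variables. Suppose that $\Omega_{s-1}$ is small, and write $\nu=\epsilon^2+\Omega_{s-1}^2$. Then $\lambda_x=1+v_x/2+O(\nu)$. Comparing (11) with $\langle x,y\rangle=\lambda_x\lambda_yr+\langle\omega_x,\omega_y\rangle$ gives
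$$r=\rho+\rho(v_x+v_y)\Big(\frac1{1+\rho^2}-\frac12\Big)+O(\nu),\qquad\lambda_xr-\rho\lambda_y=\rho v_{x'}+O(\nu).$$
Consequently,
$$|\rho-\theta_s|\le K(\epsilon+\Omega_{s-1}^2),\qquad\omega_{x'}=\frac{\omega_x-\theta_s\omega_y+\theta_sv_{x'}\xi_y}{q_s}+O(\nu).\tag{13}$$

*Step 3: the upper bound.* Consider the homogeneous recursion $\omega_{x'}=(\omega_x-\theta_s\omega_y)/q_s$. From tree $k$ to tree $s$, it multiplies the largest norm by at most $2\Gamma_s/\Gamma_k$.

In a D-vine, this holds because $(1+\theta_s)/q_s=\Gamma_s/\Gamma_{s-1}$. In a C-vine, $y$ is the same root column for all edges of a tree. The rescaled vectors $\tilde\omega=\omega/\Gamma$ then satisfy
$$\tilde\omega_{x'}=(1-\theta_s)\tilde\omega_x+\theta_s(\tilde\omega_x-\tilde\omega_y).$$
Their pairwise differences are conserved. By induction, their norms never exceed twice the initial maximum.

Thus (13) gives $\Omega_s\le K\sum_{k\le s}(\Gamma_s/\Gamma_k)(\epsilon+\Omega_{k-1}^2)$. Induction and (10) yield, for $s\le t$,
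$$\Omega_s\le Kd\epsilon\Gamma_s,\qquad\Delta_s\le K(\epsilon+d^2\epsilon^2\Gamma_s^2).\tag{14}$$
This also justifies the smallness of $\Omega_{s-1}$ assumed in Step 2, and it proves (i) under (10).

*Step 4: the growing mode is excited.* Consider a D-vine whose variables are labeled by consecutive integers including $-t,\dots,t$. Let $\gamma_x$ be the population covariance of variable $0$ with the standardized residual belonging to $x$. Then $\langle\xi_x,X_0\rangle=\gamma_x+O(\epsilon)$. Define a linear recursion by
$$\bar v_{x'}=\frac{\bar v_x-\theta_s^2\bar v_y}{1+\theta_s^2},\qquad\bar z_{x'}=\frac{\bar z_x-\theta_s\bar z_y}{q_s}+\frac{\theta_s\bar v_{x'}\gamma_y}{q_s},\tag{15}$$
and symmetrically for $y'$. It starts from $\bar v_{X_j}=v_{X_j}$ and $\bar z_{X_j}=0$.

By (11) and (14), $|v-\bar v|\le Ks\epsilon\Delta_s\le Kd^2\epsilon^2\Gamma_s^2$ for the outputs of tree $s$. By (13), the numbers $\langle\omega_x,X_0\rangle$ therefore satisfy the recursion for $\bar z$ up to an error $O(d^2\epsilon^2\Gamma_s^2)$ in tree $s$. For the outputs of tree $t$, it follows that
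$$|\langle\omega_x,X_0\rangle-\bar z_x|\le Kd^3\epsilon^2\Gamma_t^2.\tag{16}$$

Let $x_{s,i}$ and $y_{s,i}$ be the outputs, for variables $i$ and $i+s$, of the edge joining these variables. Its inputs are $x_{s-1,i}$ and $y_{s-1,i+1}$. Put
$$M^0_s=\sum_{i=-s}^0(\bar z_{x_{s,i}}+\bar z_{y_{s,i}}),\qquad M^1_s=\sum_{i=-s}^0\Big(i+\frac s2\Big)(\bar z_{x_{s,i}}-\bar z_{y_{s,i}}).$$
Then $M_t^1=\sum_jw_jv_{X_j}$ with deterministic weights $w_j$.

To find $w_0$, run (15) from $\bar v_{X_j}=1\{j=0\}$. Everything vanishes on the edges with $0\notin[i,i+s]$. If $i<0<i+s$, then variable $0$ is conditioned on, so $\gamma_x=\gamma_y=0$. The last term of (15) is thus present only for $i=0$ and $i=-s$.

Write $\pi_s=\prod_{k\le s}(1+\theta_k^2)^{-1}$ and $\sigma_s=\prod_{k\le s}q_k$. For $i=0$, we have
$$\bar v_{x'}=\pi_s,\qquad\bar v_{y'}=-\theta_s^2\pi_s,\qquad\gamma_x=\sigma_{s-1},\qquad\gamma_y=\theta_s\sigma_{s-1}.$$
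The last term of (15) is then $\mu_s=\theta_s^2\pi_s\sigma_{s-1}/q_s$ for $x'$, and $-\theta_s\mu_s$ for $y'$. For $i=-s$, the two values are interchanged. Summing over $i$ gives
$$M_s^0=\frac{1-\theta_s}{q_s}M^0_{s-1}+2(1-\theta_s)\mu_s,\qquad M^1_s=\frac{1+\theta_s}{q_s}\Big(M^1_{s-1}+\frac12M^0_{s-1}\Big)+s(1+\theta_s)\mu_s .$$
All terms are nonnegative. Hence
$$w_0\ge\frac{\Gamma_t}{\Gamma_1}(1+\theta_1)\mu_1=\frac{\theta_1^2}{1+\theta_1^2}\Gamma_t.$$

*Step 5: the lower bound.* For the actual data, $M_t^1$ is the mean of $n$ independent centered Gaussian quadratic forms. Each has variance $2\sum_{j,k}w_jw_kR_{jk}^2\ge\Gamma_t^2/K$, by Lemma 6. The standardized third absolute moments of such forms are bounded by an absolute constant. By the Berry–Esseen theorem, with probability tending to one,
$$|M_t^1|\ge\Gamma_t/(d\sqrt n)=d^{-3}\epsilon\Gamma_t.$$
Some output of tree $t$ then has $|\bar z_x|\ge d^{-5}\epsilon\Gamma_t$. By (10) and (16), $\Omega_t\ge d^{-6}\epsilon\Gamma_t$ for large $d$.

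On the other hand, (12) gives $\ln\lambda_x^2\ge-Kd(\epsilon+\Delta_t)$. Since $\|\omega_x\|^2\le v_x-\ln\lambda_x^2$, we get $\Omega_t^2\le Kd(\epsilon+\Delta_t)$.

An estimate in the first tree has a nondegenerate normal limit. Hence $\Delta_t\ge\Delta_1\ge d^{-3}\epsilon$ with probability tending to one. Combining the last three bounds gives
$$\Delta_t\ge\max\{d^{-3}\epsilon,\ d^{-17}\epsilon^2\Gamma_t^2\},\tag{17}$$
which proves (ii) under (10).

*Step 6: removing (10).* If (10) fails, then $\Gamma_t^2/n>d^{-22}$, and (i) follows from $\Delta_t\le2$. For (ii), suppose first that $\epsilon\Gamma_1>d^{-9}$. Then $\Delta_t\ge\Delta_1\ge d^{-3}\epsilon\ge d^{-13}$. Otherwise, let $s<t$ be the last index with $\epsilon\Gamma_s\le d^{-9}$. Since $\Gamma_{s+1}\le3\Gamma_s$, (17) applied to $s$ gives $\Delta_t\ge\Delta_s\ge d^{-36}$. ∎

For Corollary 2, apply (ii) to the first $d'=\lfloor(\ln n)^2\rfloor$ variables, with $t=\lfloor(d'-1)/2\rfloor$. Then $\ln\Lambda_t^{\rm D}=2\sqrt t+O(1)=\sqrt2\ln n+O(1)$, so the minimum in (ii) equals one for large $n$. ∎

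## Appendix B. Lemmas

**Lemma 1.** *(i) Let $V_1,\dots,V_k$ be independent and uniform, and let $F=h_k(\cdot|V_k)\circ\dots\circ h_1(\cdot|V_1)$, where $h_s$ belongs to a copula $C_s$. If $m$ is the median of $F$, then*
$$\mathbb E\int|u-m|\,dF(u)=\mathbb E\int_0^1\min(F,1-F)\,du\le\frac12\prod_{s=1}^k\beta(C_s).$$
*(ii) Inequality (2) holds for stochastically monotone copulas.*

*(iii) Under (B1) and (B2), let $\theta\neq0$. Then $\rho_S(C_\theta)\ne0$, and neither $c_\theta(0,\cdot)$ nor $c_\theta(1,\cdot)$ is identically one.*

*Proof.* (i) The equality is integration by parts. Conditioning successively gives
$$\mathbb E\sqrt{F(u)(1-F(u))}\le\sqrt{u(1-u)}\prod_s\beta(C_s),$$
and $\min(F,1-F)\le\sqrt{F(1-F)}$.

(ii) Let $(U,V)\sim C$. The functions $h(u|\cdot)/u$ and $(1-h(u|\cdot))/(1-u)$ are the densities of $V$ given $U\le u$ and given $U>u$. Their means differ by $|\phi(u)|/\{u(1-u)\}$, where $\phi(u)=\int(C(u,v)-uv)\,dv$. Either $\phi$ or $-\phi$ is concave, and it vanishes at $0$ and $1$. Hence
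$$|\phi(u)|\ge u(1-u)\max|\phi|\ge u(1-u)|\rho_S|/12.$$
The two densities thus have total variation distance at least $|\rho_S|/12$. Le Cam's inequality gives (2).

(iii) Say $C_\theta(u,v)-uv$ is concave in $u$; the convex case is symmetric. It vanishes at $u=0$ and $u=1$, so it is nonnegative. It is not identically zero by (B2), so $\rho_S>0$. If $c_\theta(0,\cdot)\equiv1$ or $c_\theta(1,\cdot)\equiv1$, its derivative in $u$ vanishes at that endpoint for every $v$. Concavity would then make it nonpositive, a contradiction. ∎

**Lemma 2.** *In the setting of Section A.2, let $z_2,\dots,z_t,w$ be independent and uniform. There is an event $\mathcal A$ with probability at least $1-1/t$ on which $\partial_{z_j}\Psi(\boldsymbol z,w)=\tilde O(1)$ and*
$$\Psi(\boldsymbol z',w)=\Psi(\boldsymbol z,w)+\sum_j\partial_{z_j}\Psi(\boldsymbol z,w)(z_j'-z_j)+\tilde O(1/n)$$
*for all $\boldsymbol z'\in[0,1]^{t-1}$ with $\|\boldsymbol z'-\boldsymbol z\|_\infty=\tilde O(n^{-1/2})$.*

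*Proof.* Put $y_t=w$, $y_{s-1}=g(y_s|z_s)$ and $a_s=\partial_1g(y_s|z_s)>0$. The variable $y_s$ is uniform and independent of $z_2,\dots,z_s$. The product $a_k\cdots a_s$ is the derivative at $y_s$ of an increasing bijection of $[0,1]$ determined by $z_k,\dots,z_s$. It therefore has expectation one. Let $\mathcal A$ be the event that all these products are at most $t^3$. Markov's inequality gives $\mathbb P(\mathcal A)\ge1-1/t$.

Let $r=\|\boldsymbol z'-\boldsymbol z\|_\infty$, and let $b_s$ be the change in $y_s$ when $\boldsymbol z$ is replaced by $\boldsymbol z'$. Since $g$ is smooth on $[0,1]^2$,
$$b_{s-1}=a_sb_s+\partial_2g(y_s|z_s)(z_s'-z_s)+O(b_s^2+r^2),\qquad b_t=0 .$$
On $\mathcal A$, this gives $|b_{k-1}|\le Kt^3\sum_{s\ge k}(r+b_s^2)$. As $t^8r\to0$, backward induction yields $|b_s|\le Kt^4r$. The linear terms sum to the differential of $\Psi$, whose coefficients are $O(t^3)$. The remainders contribute $O(t^{12}r^2)=\tilde O(1/n)$. ∎

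The next proof uses the idea behind Pólya's characterization of the normal distribution [10].

**Lemma 3.** *In the setting of Section A.2, there is a $\tau>0$ such that, for all $t$ and all real $A_0,A_2,\dots,A_t$,*
$$\operatorname{Var}\Big(A_0\dot c(U_0,U_1)-\sum_{j=2}^tA_j\dot c(U_j,U_1)\Big)\ge\tau A_0^2.$$

*Proof.* The distributions of $(U_0,\dots,U_t)$ are consistent in $t$, so they extend to an infinite sequence. The variables $\dot c(U_j,U_1)$, $j\ge2$, are centered and orthogonal. They have the same norm as the centered variable $\dot c(U_0,U_1)$. It suffices to show that the latter is not in their closed span.

Suppose that $\dot c(U_0,U_1)=\sum_{j\ge2}w_j\dot c(U_j,U_1)$. Then $\sum w_j^2=1$. Since $U_1$ is independent of the other variables, there is a $v$ with $\dot c(\cdot,v)\not\equiv0$ and
$$\dot c(U_0,v)=\sum_{j\ge2}w_j\dot c(U_j,v)\quad\text{almost surely}.$$
All $\dot c(U_j,v)$ have the same bounded, centered, nondegenerate distribution, and they are independent for $j\ge2$.

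If some $|w_j|=1$, then $\dot c(U_0,v)=\pm\dot c(U_j,v)$. This is impossible, because $(U_0,U_j)$ has a positive density. So $\max|w_j|<1$.

The partial sums are uniformly sub-Gaussian, so their cumulants converge. The $k$-th cumulant $\kappa_k$ of the common distribution thus satisfies $\kappa_k=\kappa_k\sum w_j^k$. For $k\ge3$, we have $|\sum w_j^k|<1$ and hence $\kappa_k=0$. The distribution would then be nondegenerate normal, although it is bounded. ∎

**Lemma 4.** *Let $P$ and $P'$ be simplified vine distributions with the same structure, and with positive densities on the same product of intervals. Their margins may differ. Then their pair copulas satisfy*
$$\max_e\|C_e-C'_e\|_\infty\le6\,\mathrm{TV}(P,P').$$

*Proof.* Put $r=\mathrm{TV}(P,P')$ and fix $e=(a,b;D)$. The triangle inequality gives
$$\int\mathrm{TV}(P_{ab|\boldsymbol x_D},P'_{ab|\boldsymbol x_D})\,dP_D\le\mathrm{TV}(P_{abD},P'_{abD})+\mathrm{TV}(P_D,P'_D)\le2r.$$
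Choose $\boldsymbol x_D$ at which the integrand is at most $2r$. Let $F_a,F_b$ and $F_a',F_b'$ be the conditional margins at this point. The joint conditional distribution functions $C_e(F_a,F_b)$ and $C_e'(F_a',F_b')$ differ by at most $2r$, and so do the margins.

Copulas are Lipschitz with constant one in each argument. Hence $|C_e(F_a,F_b)-C'_e(F_a,F_b)|\le6r$. The claim follows because $F_a$ and $F_b$ are continuous. ∎

**Lemma 5.** *Assumption (B1) implies (B3). Let $\Theta$ be a compact interval inside $\mathbb R$ (Frank), $(-1,1)$ (FGM, AMH, Gaussian), $(0,\infty)$ (Clayton) or $(1,\infty)$ (Gumbel). Then (B2) and (B3) hold. For the Frank, FGM and AMH families, (B1) holds if $0$ is interior to $\Theta$.*

*Proof.* The last statement follows from the explicit formulas for these copulas. In the order listed, $C_\theta(1/2,1/2)$ equals
$$\tfrac14+\tfrac{\ln\cosh(\theta/4)}{\theta},\quad\tfrac14+\tfrac\theta{16},\quad\tfrac1{4-\theta},\quad\tfrac14+\tfrac{\arcsin\theta}{2\pi},\quad(2^{\theta+1}-1)^{-1/\theta},\quad2^{-2^{1/\theta}}.$$
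Each has a positive continuous derivative, which gives (B2).

For the Gaussian family, take $G=\Phi$. Then $H$ is linear and $L$ is quadratic in $(x,y)$. In all other cases, let $G$ be logistic and write $u=G(x)$, $v=G(y)$. If $c_\theta$ is positive and smooth on the closed square, then (B3) follows from
$$H=x+\ln\int_0^1c_\theta(su,v)\,ds-\ln\int_0^1c_\theta(u+s(1-u),v)\,ds .$$

For the remaining two families, put $\mathrm{sp}(z)=\ln(1+e^z)$ and $\chi_k(z)=\ln\{(1+e^z)^k-1\}$. For $k$ in a compact subset of $(0,\infty)$, the functions $\mathrm{sp}$, $\ln\mathrm{sp}$ and $\chi_k$ have bounded derivatives, and $|\partial_k\chi_k(z)|\le K(1+|z|)$. Write $a=-\ln u=\mathrm{sp}(-x)$ and $b=-\ln v=\mathrm{sp}(-y)$.

For the Clayton family, (B3) can be read off from
$$H=-\chi_{1+1/\theta}\big(\chi_\theta(-x)-\theta b\big),$$
$$L=\ln(1+\theta)+(1+\theta)(a+b)-(2+1/\theta)\ln(e^{\theta a}+e^{\theta b}-1).$$

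For the Gumbel family, put $A=(a^\theta+b^\theta)^{1/\theta}$ and $z=\theta\ln(a/b)$. Then
$$m:=-\ln h_\theta(u|v)=(A-b)+(1-1/\theta)\,\mathrm{sp}(z),\qquad\ln(A-b)=\ln b+\chi_{1/\theta}(z).$$
Both summands of $m$, and their logarithms, have bounded derivatives in $(x,y)$ and polynomially bounded derivatives in $\theta$. The same then holds for $m$ and $\ln m$. It holds for $H=-\ln(e^m-1)$ because $|dH/dm|\le1+1/m$. Finally,
$$L=a+b-A+(\theta-1)\ln(ab)+(1-2\theta)\ln A+\ln(A+\theta-1)$$
has a polynomially bounded gradient. ∎

The last proof uses a standard transfer matrix argument for recursion coefficients of bounded variation; see [13].

**Lemma 6.** *For the D-vine of Theorem 4, the smallest eigenvalue of the matrix $(R_{jk}^2)_{j,k}$ is bounded away from zero, uniformly in $d$.*

*Proof.* The matrix $R$ is the Toeplitz correlation matrix of the autoregression with partial autocorrelations $\theta_1,\dots,\theta_{d-1}$. By the Levinson–Szegő recursion [13], its spectral density with respect to $d\alpha/(2\pi)$ is $f(\alpha)=|\varphi(\alpha)|^{-2}$. Here $\varphi$ is the first entry of $T(\theta_{d-1})\cdots T(\theta_1)(1,1)^\top$, where
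$$T(\theta)=\frac{1}{\sqrt{1-\theta^2}}\begin{pmatrix}e^{i\alpha/2}&-\theta e^{-i\alpha/2}\\-\theta e^{i\alpha/2}&e^{-i\alpha/2}\end{pmatrix}.$$
This matrix has determinant one and trace $2\cos(\alpha/2)/\sqrt{1-\theta^2}$.

Since $\theta_1<2^{-1/2}$, we can choose $\alpha_0$ with $2\arcsin\theta_1<\alpha_0<\pi/2$. For $\theta\in[0,\theta_1]$ and $\alpha\in[\alpha_0,2\pi-\alpha_0]$, the trace stays in a compact subset of $(-2,2)$. The eigenvalues are thus distinct and of modulus one. We can write $T(\theta)=V(\theta)D(\theta)V(\theta)^{-1}$ with $D$ diagonal and unitary, $V$ uniformly Lipschitz in $\theta$, and $V,V^{-1}$ uniformly bounded.

The norm of the product is therefore at most $K\prod_s(1+K|\theta_{s+1}-\theta_s|)$. This is bounded because the $\theta_s$ are monotone. Hence $f\ge1/K$ on an arc of length $2\pi-2\alpha_0>\pi$. Any two such arcs overlap in a set of length at least $2\pi-4\alpha_0$, so the circular convolution $f*f$ is bounded below by a positive constant. Since $f*f$ is a spectral density of $(R_{jk}^2)$, the claim follows. ∎
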